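# Maximum Margin Multiple Instance Clustering without a Mixture Model: Polynomial Time from Bags of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract—** Multiple instance clustering seeks the concepts shared by unlabeled *bags* whose *instances* are mostly background. This paper lets every bag have its own instance distribution, of bounded covariance, and proves two results for polynomial time algorithms. First, at any fixed normalized margin, one can list all large margin clusterings of the unobserved bag means and approximate the global maximum margin. The required bag size is $O(\gamma^{-2}\log(1/\varepsilon))$ for margin $\gamma$ and error $\varepsilon$. It is independent of the dimension, and it is needed even when the separating hyperplane is known. Second, every compact group containing an $\alpha$ fraction of the bags can be located from bags of size logarithmic in $1/\alpha$, with no assumption on the means of the other bags. For Gaussian noise this gives list decoding with error $O(\sqrt{\log(1/\alpha)})$ in time $\mathrm{poly}(d,1/\alpha)$, which statistical query lower bounds exclude for fully adversarial outliers. The main tool is a compression of high order moments that needs no bound on their rank.

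**Index Terms—** Multiple Instance Clustering, Maximum Margin, Deconvolution, List Decoding, Moment Tensors

## 1 INTRODUCTION

In multiple instance learning an example is a *bag* of *instances*, such as the regions of an image or the passages of a document. *Multiple instance clustering (MIC)* asks for a grouping of bags when no labels are available. Zhang, Wang, Si and Li [1] identified the main difficulty: bags can resemble each other because of their backgrounds, so distances between bags need not reflect the concepts in them. They proposed to search for large margin hyperplanes instead, and gave a local optimization method, M³IC.

Their work leaves a basic question. If a concept can be recognized in a bag by a supervised linear classifier, can it be found efficiently without labels, from bags of the same size?

Provable methods usually describe the data by a mixture of finitely many distributions. That assumption removes the difficulty raised in [1], since all bags of a component then have the same background. Here every bag has its own distribution on $\mathbb R^d$, with mean $\mu$ and covariance at most $I$. We prove the following.

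- **Large margin clusters (Theorem 5).** Suppose that $|\mu|\le\rho$. From bags of size $O(\gamma^{-2}\ln(1/\varepsilon))$, all clusterings with margin of order $\gamma$ can be listed in time $\mathrm{poly}(d,1/\gamma)\,\varepsilon^{-O(\rho^2/\gamma^2)}$. Backgrounds may be larger than the margin and may be shared across clusters. The bag size and the exponent of the list size have optimal order.
- **Compact clusters (Theorem 6).** With no assumption on the law of $\mu$, every ball of radius $\rho$ and mass $\alpha$ can be located within $O(\rho)$. This takes bags of size $O(\rho^{-2}\ln(1/\alpha))$ and time $\mathrm{poly}(d,1/\rho,1/\alpha)$.
- **Both together (Theorem 7).** The first result extends, cell by cell, to data of any diameter, provided that each mean has mass $\alpha$ within distance $\rho$.

Our margin is measured on the mean of a bag, whereas [1] measures it on the best single instance. We do not claim to optimize their objective. Our constants are also very large, so the results concern what is possible in polynomial time and do not give a practical method.

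## 2 RELATED WORKS

### 2.1 Multiple Instance Classification and Clustering

The multiple instance setting is due to Dietterich et al. [2], and large margin classifiers for it to Andrews et al. [3]. Gärtner et al. [4] represent a bag by its averaged features. Doran and Ray [5] treat each bag as a distribution of its own, which is the model used here. For clustering, Zhang and Zhou [6] use Hausdorff distances, and [1] combines the concave-convex procedure with cutting planes. Neither method has a global guarantee.

### 2.2 Maximum Margin Clustering

Maximum margin clustering of single points was introduced by Xu et al. [7]. Karnin et al. [8] solve it for $n$ points in time $n^{O(1/\theta^2)}$, where $\theta$ is the margin divided by the radius of the data. Applied to bag averages, their exponent grows with the dimension, because the average of $r$ instances has noise of norm about $\sqrt{d/r}$.

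### 2.3 Mixtures and List Decoding

Rabani et al. [9] learn mixtures of $k$ discrete distributions from bags of size $2k-1$, at a cost exponential in $k$. Li et al. [10] allow infinite mixtures, with a bag size that grows with their dimension. For mixed regression, Kong et al. [11] reach batches of logarithmic size in quasi-polynomial time.

Liu and Li [12] introduced implicit moment tensors and clustered $k$ spherical Gaussians at nearly optimal separation in polynomial time. Diakonikolas and Kane [13] generalized the method. They obtained density estimation in time $\mathrm{poly}(d,k,1/\varepsilon)$ for $k$ means in a ball of radius $O(\sqrt{\log k})$. See [14] for recent work on density estimation with $k$ components. Gatmiry, Kelner and Lee [15] allow a continuum of Gaussian means lying in a few balls, in quasi-polynomial time.

In list decoding, an $\alpha$ fraction of the points is Gaussian and the rest are adversarial. Error polylogarithmic in $1/\alpha$ is attainable in quasi-polynomial time, and statistical query algorithms cannot attain it in polynomial time [16].

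## 3 THE PROPOSED METHOD

### 3.1 Problem Statement

Let $G$ be an unknown distribution over distributions on $\mathbb R^d$. A bag is formed by drawing $P\sim G$ and then drawing $r$ independent instances from $P$. We write $\mu=\mu(P)$ for the mean and assume throughout that $\mathrm{Cov}(P)\preceq I$.

A *labeling* is a function $y(P)\in\{\pm1\}$. A *hyperplane* is a pair $(w,b)$ with $|w|\le1$. Its error at margin $m$ is
$$\mathrm{err}_m(w,b;y)=\Pr[\,y\cdot(\langle w,\mu\rangle-b)<m\,].$$
A clustering into $k$ groups gives $k$ labelings, each group against the rest.

For example, let positive bags have $P=\beta W+(1-\beta)Q$ and negative bags have $P=Q$. Both the witness law $W$ and the background $Q$ may change from bag to bag. If $\langle w,\mu(W)\rangle\ge\Delta$ and $|\langle w,\mu(Q)\rangle|\le\beta\Delta/4$, the margin is at least $\beta\Delta/4$, whatever the backgrounds do in other directions.

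A point $\mu^*$ is *$(\rho,\alpha)$-dense* if $\Pr[|\mu-\mu^*|\le\rho]\ge\alpha$.

The parameters are given to the algorithms and satisfy $0<\gamma\le\rho\le1$ and $0<\varepsilon,\alpha\le1/2$. We put $B=\rho/\gamma$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, and $C$ is an absolute constant. We count real arithmetic operations, and allow Gaussian sampling and symmetric eigendecomposition at polynomial cost. The running time also bounds the number of bags.

### 3.2 Motivation

A known hyperplane can be applied to a bag with $O(\gamma^{-2}\ln(1/\varepsilon))$ instances, because only one direction matters. An unsupervised method faces the noise in all directions. Principal components reduce the dimension only to about $B^2/\varepsilon$. Moments of order $\ln(1/\varepsilon)$ contain the missing information, but storing them takes quasi-polynomial space.

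For a mixture of $k$ components these moments have rank $k$, which is the basis of [12], [13]. Here their rank is unbounded. We use instead the fact that two disjoint parts of a bag are independent given $P$, so their cross moment is positive semidefinite. A bound on its trace turns out to be enough.

### 3.3 Formulation

A random vector $\hat\mu$ is a *$(\gamma,\varepsilon)$-surrogate* if it can be coupled with $P\sim G$ so that
$$\Pr[\,|\langle w,\mu-\hat\mu\rangle|>\gamma\,]\le\varepsilon\qquad\text{for every }|w|\le1.\tag{1}$$
A sampler for $\hat\mu$ turns MIC into a single instance problem. The next theorem solves that problem by combining the random hyperplanes of [8] with hinge loss minimization.

**Theorem 1:** Suppose that $|\mu|,|\hat\mu|\le\rho$ and that $\hat\mu$ satisfies (1). With $\mathrm{poly}(d,1/\delta)\,\varepsilon^{-O(B^2)}$ operations and samples of $\hat\mu$, one can compute a list with the following property, with probability $1-\delta$. For every labeling $y$, hyperplane $(w,b)$ and $m\in[5\gamma,5\rho]$, the list contains a hyperplane $(w',b')$ with
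$$\mathrm{err}_{m-4\gamma}(w',b';y)\le41B\,\big(\mathrm{err}_m(w,b;y)+\varepsilon\big).$$

*Proof:* Rescale so that $\rho=1$ and $\gamma=1/B$. Clipping $b$ to $[-6,6]$ does not change $e=\mathrm{err}_m(w,b;y)$. Put $\Lambda=B\sqrt{2\ln(2/\varepsilon)}$. Say that a vector $g$ *serves* $w$ if
$$\Pr\nolimits_{\hat\mu}[\,|\langle g/\Lambda-w,\hat\mu\rangle|>2\gamma\,]\le2\varepsilon.$$

Let $g$ be standard Gaussian. Its coordinate along $w$ lies in $[\Lambda|w|,\Lambda|w|+1]$ with probability $\varepsilon^{O(B^2)}$, and then contributes at most $1/\Lambda\le\gamma$ to the inner product above. Its orthogonal part satisfies $\Pr[|\langle g^\perp,\hat\mu\rangle|>\gamma\Lambda]\le\varepsilon$. By independence and Markov's inequality, $g$ serves $w$ with probability $\varepsilon^{O(B^2)}$.

Draw $d\ln(5B/\delta)\,\varepsilon^{-O(B^2)}$ such vectors. With probability $1-\delta/2$, they serve every point of a $(\gamma/2)$-net of the unit ball.

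For each drawn $g$ and all $b_0,m_0\in\gamma\mathbb Z\cap[-7,7]$, define $\hat y=\mathrm{sign}(\langle g/\Lambda,\hat\mu\rangle-b_0)$ and
$$h(w',b')=B\,\mathbb E\big(m_0-\hat y\,(\langle w',\hat\mu\rangle-b')\big)_+.$$
This function is convex and $O(B)$-Lipschitz. Minimize it within $\varepsilon$ over $|w'|\le1$, $|b'|\le6$ by stochastic gradient descent, with total failure probability $\delta/2$. The minimizers form the list.

Given $(w,b)$, take $g$ serving the net point nearest to $w$. Take $|b_0-b|\le\gamma/2$ and $m_0\in(m-2\gamma,m-\gamma]$. Outside an event of probability $e+3\varepsilon$, we have $y(\langle w,\hat\mu\rangle-b)\ge m-\gamma\ge4\gamma$, and the score defining $\hat y$ is within $3\gamma$ of $\langle w,\hat\mu\rangle-b$. There $\hat y=y$ and the hinge vanishes. Hence $h(w,b)\le12B(e+3\varepsilon)$.

The computed minimizer therefore satisfies $\hat y(\langle w',\hat\mu\rangle-b')\ge m_0-\gamma$ except with probability $12B(e+3\varepsilon)+\varepsilon$. Replacing $\hat y$ by $y$ costs probability $e+3\varepsilon$. Replacing $\hat\mu$ by $\mu$ costs margin $\gamma$ and probability $\varepsilon$, by (1). Adding these gives the bound. ∎

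### 3.4 Computing the Surrogate

In this section a latent variable $\omega$ determines a vector $\nu\in\mathbb R^d$. One *draw* picks a fresh $\omega$ and returns several vectors $z_1,z_2,\dots$, which given $\omega$ are independent and identically distributed with mean $\nu$. In the applications they are averages of disjoint blocks of a bag.

#### 3.4.1 Moment Sketch

Let $T_j=\mathbb E\,\nu^{\otimes j}$. A *sketch* of order $t$ and width $p$ consists of matrices $U_1,\dots,U_t$, each with at most $p$ orthonormal columns, and vectors $\tau_1,\dots,\tau_t$. It defines
$$A_0=1,\qquad \tilde A_j=A_{j-1}\otimes I_d,\qquad A_j=U_j^{\top}\tilde A_j,\qquad \hat T_j=A_j^{\top}\tau_j.$$
The matrices $A_j$ and $\tilde A_j$ have orthonormal rows. They can be applied to a rank one tensor in time $\mathrm{poly}(d,p,t)$.

Let $E_j=\tilde A_j^\top(I-U_jU_j^\top)\tilde A_j$ be the projector onto what is discarded at level $j$. Telescoping gives
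$$I-A_\ell^\top A_\ell=\sum_{j\le\ell}E_j\otimes I_d^{\otimes(\ell-j)}.\tag{2}$$

**Proposition 2:** Suppose that $\mathrm{Cov}(z\mid\omega)\preceq\sigma^2I$ with $\sigma\ge1$, and that $\mathbb E\max(1,|\nu|)^{4t}\le2$. From draws of $2t$ vectors, in time $\mathrm{poly}(d,(1+\sigma^2)^t,1/\eta,1/\delta)$, one can compute a sketch that with probability $1-\delta$ satisfies $|\hat T_j-T_j|\le\eta$ for all $j\le t$.

*Proof:* Take $p=\lceil32t/\eta^2\rceil$ and use fresh draws at each level. Given $A_{j-1}$, put $v=\tilde A_j\nu^{\otimes j}$ and $H=\mathbb E\,vv^\top$. Then $\mathrm{tr}\,H\le2$.

Apply $\tilde A_j$ to the tensor products of two disjoint $j$-tuples from one draw, obtaining $\Phi$ and $\Phi'$. Then $\mathbb E\,\Phi\Phi'^\top=H$. Since $\mathbb E[zz^\top\mid\omega]\preceq(|\nu|^2+\sigma^2)I$,
$$\mathbb E[\,|\Phi|^2\mid\omega\,]\le pd\,(|\nu|^2+\sigma^2)^j,\qquad \mathbb E|\Phi\Phi'^\top|^2\le2(pd)^2(1+\sigma^2)^{2t}.$$
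By Chebyshev's inequality, a symmetrized average of polynomially many draws is within $1/p$ of $H$. Let $U_j$ hold its top $p$ eigenvectors, or all of them if there are fewer. By Weyl's inequality, every unit vector $u\perp U_j$ satisfies $u^\top Hu\le\lambda_{p+1}(H)+2/p\le4/p$.

Fix $j\le\ell\le t$, and put $a=E_j\nu^{\otimes j}$ and $c=\nu^{\otimes(\ell-j)}$. We have just shown that $\mathbb E\,aa^\top\preceq(4/p)I$. For each coordinate $c_i$, the Cauchy–Schwarz inequality gives
$$|\mathbb E[ac_i]|^2=\sup_{|u|=1}\big(\mathbb E\langle u,a\rangle c_i\big)^2\le\tfrac4p\,\mathbb Ec_i^2.$$
Summing over $i$ yields
$$|(E_j\otimes I)T_\ell|^2=|\mathbb E\,a\otimes c|^2\le\tfrac4p\,\mathbb E|c|^2\le\tfrac8p.\tag{3}$$
All terms in (2) are orthogonal projectors. Hence $|T_\ell-A_\ell^\top A_\ell T_\ell|^2\le8t/p\le\eta^2/4$.

Finally, let $\tau_\ell$ be an empirical mean of $A_\ell(z_1\otimes\dots\otimes z_\ell)$. By the same second moment bound, polynomially many draws bring it within $\eta/2$ of $A_\ell T_\ell$. ∎

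The discarded directions may carry almost all of $\mathbb E|\nu^{\otimes j}|^2$. Inequality (3) only needs each of them to carry little.

#### 3.4.2 A Virtual Gaussian Observation

The instance noise is unknown, but the moments allow us to simulate an experiment with known noise. Define
$$Y=\sqrt s\,\nu+g,\qquad g\sim\mathcal N(0,I),\qquad f(Y)=\mathbb E[\nu\mid Y].$$

**Proposition 3:** Let $|\nu|\le1$ and $s\ge1$. There are $t=O(s+\ln(1/\varepsilon))$ and $\eta=1/\mathrm{poly}(e^s,1/\varepsilon)$ with the following property. From any sketch of order $t$, width $p$ and accuracy $\eta$, one can sample a pair $(\hat Y,\hat\nu)$ with $|\hat\nu|\le1$, in expected time $\mathrm{poly}(d,p,e^s,1/\varepsilon)$. The pair can be coupled with $(\omega,Y)$ so that
$$\Pr[\,\hat Y\ne Y\ \text{ or }\ |\hat\nu-f(Y)|>\varepsilon\,]\le\varepsilon.$$

*Proof:* Define
$$(Z,V)(x)=\mathbb E\big[(1,\nu)\,e^{\sqrt s\langle x,\nu\rangle-s|\nu|^2/2}\big].$$
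Then $Z$ is the density of $Y$ relative to $\mathcal N(0,I)$, and $f=V/Z$.

Let $x,x'$ be independent standard Gaussian vectors, and let $\zeta=x+ix'$. Put
$$\Psi(\zeta)=\mathbb E_\nu\big[(1,\nu)e^{\sqrt s\,\zeta^\top\nu}\big]=\sum_{j\ge0}\frac{s^{j/2}}{j!}\big(T_j[\zeta^{\otimes j}],\,T_{j+1}[\zeta^{\otimes j}]\big),$$
where the brackets denote contraction of the first $j$ indices. Integrating over $x'$ gives $\mathbb E_{x'}\Psi=(Z,V)(x)$. Let $\hat\Psi$ be the sum over $j<t$ with $\hat T$ in place of $T$, where $\hat T_0=1$. It can be evaluated in polynomial time.

We have $\mathbb E\zeta\zeta^\top=0$ and $\mathbb E\zeta\bar\zeta^\top=2I$. By Wick's formula, terms of different degrees are orthogonal, and $\mathbb E|T[\zeta^{\otimes j}]|^2\le2^jj!\,|T|^2$. Therefore
$$\mathbb E|\Psi|^2\le2e^{2s},\qquad \mathbb E|\hat\Psi-\Psi|^2\le2\eta^2e^{2s}+2\sum_{j\ge t}\frac{(2s)^j}{j!}\le2\eta^2e^{2s}+2^{1-t}e^{4s}.$$

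Put $\kappa=\varepsilon^2/6$, and choose $t$ and $\eta$ so that the last bound is at most $\kappa^2/4$. Let $(\hat Z,\hat V)$ be the real part of the average of $\hat\Psi(x+ix')$ over $\lceil8e^{2s}/\kappa^2\rceil$ independent copies of $x'$. The error $\mathcal E=|(\hat Z,\hat V)-(Z,V)(x)|$ then satisfies $\mathbb E\,\mathcal E\le\kappa$.

Let $Z^\circ$ be $\hat Z$ clipped to $[0,M]$, where $M=e^s/\kappa$. Accept the trial with probability $Z^\circ/M$, and otherwise repeat. On acceptance output $\hat Y=x$, and let $\hat\nu$ be the projection of $\hat V/\hat Z$ onto the unit ball. For the analysis, set $\hat\nu=0$ when $\hat Z\le0$.

With $\nu'$ an independent copy of $\nu$, we have $\mathbb EZ^2=\mathbb Ee^{s\langle\nu,\nu'\rangle}\le e^s$. So $\mathbb E|Z^\circ-Z|\le2\kappa$. The expected number of trials is thus $O(M)$. The accepted trial is within total variation $2\kappa$ of a trial reweighted by $Z(x)$, and under that law $x$ is distributed as $Y$.

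If $\hat Z<Z/2$, then $Z|\hat\nu-f|\le2Z\le4\mathcal E$. Otherwise $Z|\hat\nu-f|\le2|\hat V-\hat Zf|\le4\mathcal E$. So $|\hat\nu-f|$ has mean at most $4\kappa$ under the reweighted law. The coupling fails with probability at most $2\kappa+4\kappa/\varepsilon\le\varepsilon$. ∎

#### 3.4.3 A Filter for Distant Bags

When $\nu$ is unbounded, the trace bound in Proposition 2 fails. We cannot simply discard large $\nu$, because a few noisy vectors do not reveal $|\nu|$. It is still possible to discard enough of them that no *fixed direction* retains a heavy tail.

**Proposition 4:** Suppose that $z=\nu+\xi+g$. Given $\omega$, the noise $\xi$ has mean zero and covariance at most $I$, and $g$ is an independent standard Gaussian. The law of $\nu$ is arbitrary. Let $0<\theta\le1/2$ and $K=2^{28}$.

Using draws of $O(\ln(1/\theta))$ vectors and time $\mathrm{poly}(d,1/\theta)$, one can construct a polynomial time test on one such draw. With probability $0.99$, its passing probability $a(\omega)$ satisfies:

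1. $a(\omega)\ge1-\theta$ whenever $|\nu|\le1$;
2. $\mathbb E\big[a(\omega)\,(\langle u,\nu\rangle^2-2K^2)_+\big]\le\theta$ for every unit vector $u$.

*Proof:* See Appendix A.

#### 3.4.4 Algorithm

Table 1 collects the steps. When $|\mu|\le\rho$, only Steps 4–6 are needed.

| Step | Operation |
|---|---|
| 1 | Learn the filter of Proposition 4 on differences of two bags. |
| 2 | For each of several anchor bags, robustly average the bags that pass the filter together with it. |
| 3 | Assign bags to the resulting centers, forming cells. |
| 4 | In each cell, compute the sketch of Proposition 2. |
| 5 | Sample surrogate points by Proposition 3. |
| 6 | List hyperplanes by Theorem 1. |

TABLE 1

### 3.5 Discussion

#### 3.5.1 Properties

Theorem 5 treats large margin clusters, Theorem 6 treats compact clusters, and Theorem 7 combines them.

**Theorem 5:** Suppose that $|\mu|\le\rho$ and $r\ge C\gamma^{-2}\ln(1/\varepsilon)$. In expected time $\mathrm{poly}(d,1/\gamma)\,\varepsilon^{-O(B^2)}$, an algorithm using only unlabeled bags achieves the following with probability $0.9$.

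1. It produces a sampler for a $(\gamma,\varepsilon)$-surrogate with $|\hat\mu|\le\rho$, and the list of Theorem 1.
2. For every labeling $y$ and hyperplane with $\mathrm{err}_{5\gamma}(w,b;y)=e$, some member of the list predicts $y$ from a new bag with error at most $42B(e+\varepsilon)$.
3. Let $\beta>0$ be given. Suppose that some hyperplane leaves mass at most $\varepsilon$ inside its margin $m\ge8\gamma$, and mass at least $\beta$ on each side of that margin. Then, without knowing $m$, the algorithm finds such a hyperplane with $(m,\varepsilon,\beta)$ replaced by $(m-7\gamma,\ O(B\varepsilon),\ \beta-O(B\varepsilon))$.

*Proof:* (1) Let $\nu=\mu/\rho$. Let $z$ be the average of $\lceil\rho^{-2}\rceil$ instances, divided by $\rho$, so that $\mathrm{Cov}(z\mid P)\preceq I$. Put $s=32B^2\ln(8/\varepsilon)$. For $|w|\le1$,
$$\sqrt s\,\langle w,\nu-f(Y)\rangle=\mathbb E[\langle w,g\rangle\mid Y]-\langle w,g\rangle.$$
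Both terms on the right have moment generating function at most $e^{\lambda^2/2}$, the first by Jensen's inequality. Hence
$$\Pr\big[|\langle w,\nu-f(Y)\rangle|>1/(2B)\big]\le4e^{-s/(32B^2)}=\varepsilon/2.$$
Apply Propositions 2 and 3 with $\min(\varepsilon,1/B)/2$ in place of $\varepsilon$, and set $\hat\mu=\rho\hat\nu$. This gives (1). The order is $t=O(B^2\ln(1/\varepsilon))$, so a bag needs $2t\lceil\rho^{-2}\rceil=O(\gamma^{-2}\ln(1/\varepsilon))$ instances. Now apply Theorem 1. A cap on the total number of rejection trials preserves the time bound if the sketch is inaccurate.

(2) Estimate $\langle w',\mu\rangle$ by the median of $q$ block averages of size $\lceil16/\gamma^2\rceil$. Each average errs by $\gamma$ or more with probability at most $1/16$. So the median does with probability at most $2^q16^{-q/2}=2^{-q}$. Take an odd $q\ge\log_2(1/\varepsilon)$ and use Theorem 1 with $m=5\gamma$.

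(3) Label each bag by the side of the given hyperplane on which its mean lies. Since $m\le\rho$, Theorem 1 gives a list member with the required properties at margin $m-4\gamma$. By (1), passing between $\mu$ and $\hat\mu$ in either direction costs margin $\gamma$ and mass $\varepsilon$.

Test all list members at all margins in $\gamma\mathbb Z\cap[2\gamma,\rho]$ on a sample of $\hat\mu$, with tolerance $O(B\varepsilon)$. Return the member that passes at the largest margin. That margin exceeds $m-6\gamma$, so its margin for $\mu$ exceeds $m-7\gamma$. ∎

For $k$ clusters of comparable size and fixed $B$, one takes $\varepsilon\ll1/k$. The list then contains all $k$ clusters, the bag size is $O(\gamma^{-2}\log k)$, and the time is polynomial in $k$. Some ambiguity is unavoidable, since a shared background can itself form a large margin cluster.

**Theorem 6:** Let the law of $\mu$ be arbitrary, and let $r\ge C\rho^{-2}\ln(1/\alpha)$. In time $\mathrm{poly}(d,1/\rho,1/\alpha)$ one can compute $O(\alpha^{-1}\ln(1/\alpha))$ centers such that, with probability $0.9$, every $(\rho,\alpha)$-dense point is within $C\rho$ of a center.

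*Proof:* See Appendix B.

**Theorem 7:** Suppose that $\mu$ is almost surely a $(\rho,\alpha)$-dense point, and that
$$r\ge C\big(\gamma^{-2}\ln(1/\varepsilon)+\rho^{-2}\ln(1/\alpha)\big).$$
In expected time $\mathrm{poly}(d,1/\gamma,1/\alpha)\,\varepsilon^{-O(B^2)}$, with probability $0.8$, one can compute:

1. a sampler for a $(\gamma,\varepsilon)$-surrogate;
2. a rule assigning bags to cells, and a list of hyperplanes for each cell.

Whenever $\mathrm{err}_{5\gamma}(w,b;y)=e$, some choice of one listed hyperplane per cell predicts $y$ from a new bag with error $O(B)(e+\varepsilon)$.

*Proof:* See Appendix C.

The diameter of the data does not appear in Theorem 7. With $\rho=\gamma$, the time is a fixed polynomial in $d,1/\gamma,1/\alpha,1/\varepsilon$. This covers means spread over a low dimensional set, as well as finite mixtures with weights at least $\alpha$.

#### 3.5.2 Relationship with Prior Work

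The nested projections $A_j$ are those of [12], [13], and identity (2) is standard for tensor trains [17]. Truncation by a trace bound also appears in agnostic tomography of matrix product states [18]. Posterior means, medians of means and the complex Gaussian integral are classical.

The analyses in [12], [13] keep each of the $k$ vectors $\mu_i^{\otimes j}$ close to the retained subspace. This is impossible for a general continuum of means. Inequality (3) retains only their average, and Proposition 3 shows that the average suffices for all margin questions.

Proposition 4 needs a further idea. On a $D$-dimensional feature space, a test on two parts of a draw forces the trace down to order $\sqrt D$. This slack lets the width stay bounded from level to level, however large $\nu$ is.

## 4 CONSEQUENCES AND LIMITS

### 4.1 Gaussian Noise

**Corollary 8:** Suppose that one observes independent copies of $X=\mu+g$. The law of $\mu$ is arbitrary, and $g\sim\mathcal N(0,I)$ is independent of $\mu$.

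1. In time $\mathrm{poly}(d,1/\alpha)$ one can find $O(\alpha^{-1}\ln(1/\alpha))$ points with the following property. Every ball of radius $\sqrt{\ln(1/\alpha)}$ that contains $\mu$ with probability at least $\alpha$ has its center within $O(\sqrt{\ln(1/\alpha)})$ of one of them.
2. If $|\mu|\le R$, a sampler within total variation $\varepsilon$ of $X$ can be learned in time $\mathrm{poly}(d,e^{R^2},1/\varepsilon)$.

Each statement holds with probability $0.9$.

*Proof:* We use Gaussian thinning [19]. Draw $g_1,\dots,g_r\sim\mathcal N(0,rI)$ with average $\bar g$. Given $\mu$, the vectors $X+g_i-\bar g$ are jointly Gaussian and uncorrelated, with law $\mathcal N(\mu,rI)$. They therefore form a bag.

For (1), take $r=\lceil C\ln(1/\alpha)\rceil$, divide the instances by $\sqrt r$, and apply Theorem 6 with $\rho=1$.

For (2), put $s=R^2+\ln(1/\varepsilon)+1$ and $\nu=\mu/\sqrt s$. Take $t=O(s)$ from Proposition 3 and $r=2t$. The instances divided by $\sqrt s$ have covariance $O(1)I$, so Proposition 2 applies. The variable $Y$ of Proposition 3 has the law of $X$. ∎

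Part (1) shows that the barrier of [16] disappears when the outliers have arbitrary means but the same noise as the inliers. Part (2) removes the number of components from the density estimation theorem of [13].

### 4.2 Lower Bounds

**Proposition 9:**

1. Let $B\ge5$ and $\delta\le1/4$. Even when $G$ is known, prediction with error $\delta$ at margin $5\gamma$ can require $r=\Omega(\gamma^{-2}\ln(1/\delta))$.
2. Let $q=\lfloor B^2/100\rfloor\ge2$ and $\delta\le1/25$. For some $G$ with $|\mu|\le\rho$, any list that reproduces all labelings of margin $5\gamma$ within error $\delta$ has size at least $(8e\delta)^{-q/2}$.
3. Let $d\ge40$ and $r\le\sqrt d/(10\rho^2)$. Fix, before seeing any data, a rule that decides whether two bags belong to the same cluster. It errs with probability at least $0.4$ on some two equally likely clusters whose means have norm $\rho$ and distance at least $\rho$.

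*Proof:* (1) For the two laws $\mathcal N(\pm5\gamma,1)$ with equal weights, the Bayes error is $\Pr[\mathcal N(0,1)>5\gamma\sqrt r]$.

(2) Let $\mu$ be uniform on the coordinate vectors scaled by $\rho$, in dimension $d=\lfloor q/(2\delta)\rfloor$. Every set of $q$ of these points is separated from the rest with margin $\rho/(2\sqrt q)\ge5\gamma$. There are at least $(d/q)^q$ such sets. One list member is within $\delta d\le q/2$ points of at most $(2ed/q)^{q/2}$ of them. Divide, and use $d\ge q/(4\delta)$.

(3) Draw both means independently from $\{\pm\rho/\sqrt d\}^d$, and use standard Gaussian noise. Average over the means. The law of a pair of bags, from the same cluster or from different ones, has $\chi^2$-divergence at most $e^{2r^2\rho^4/d}-1\le e^{0.02}-1$ from pure noise, because $\cosh x\le e^{x^2/2}$. The two laws are thus within total variation $0.15$, and the average error is at least $0.425$. The means are closer than $\rho$ with probability at most $e^{-d/8}<0.01$, which proves the claim. ∎

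For $\varepsilon\le(CB)^{-2}$, parts (1) and (2) show that the bag size and the list exponent in Theorem 5 have optimal order. Part (3) quantifies the objection of [1] to fixed distances between bags.

## 5 CONCLUSIONS

At any fixed normalized margin, unlabeled bags reveal every large margin clustering of their means in polynomial time. The bags need be no larger, up to a constant factor, than a supervised classifier requires, and no finite mixture is assumed. Compact clusters can be found with no assumption on the means of the remaining bags. Practical constants and dependent instances remain open.

## APPENDIX A
## PROOF OF THE FILTER

We first show that a multilinear function of the vectors $z_i$ is rarely much smaller than its root mean square.

**Lemma 10:** Fix $\omega$ in the setting of Proposition 4. Let $F(z_1,\dots,z_n)$ be multilinear with values in a Euclidean space, and let $\|F\|^2=\mathbb E|F|^2>0$. Then
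$$\Pr[\,|F|\le x\,]\le32^n\,(x/\|F\|)^{1/2}.$$

*Proof:* First consider an affine function $F=c+M(\xi+g)$ of one vector, with values in a Hilbert space and $\|F\|=1$. Then $|c|^2+2|M|^2\ge1$. Let $x\le1/64$.

Suppose that $|M|\ge x^{1/3}$, and let $s_i$ be the singular values of $M$. For each value of $\xi$,
$$\mathbb E_g\,e^{-|F|^2/(2x^2)}\le\prod_i(1+s_i^2/x^2)^{-1/2}\le x/|M|.$$
So $\Pr[|F|\le x]\le2x^{2/3}$.

Suppose instead that $|M|<x^{1/3}$. Then $|c|^2\ge7/8$, and $|F|\le x$ forces $|M(\xi+g)|\ge1/2$. This has probability at most $8x^{2/3}$.

Thus $\Pr[|F|\le x]\le16x^{2/3}$ for all $x>0$, and
$$\mathbb E|F|^{-1/2}\le\int_0^\infty\min(1,16u^{-4/3})\,du=32.$$

In general, put $F_j=\mathbb E[|F|^2\mid z_1,\dots,z_j]^{1/2}$. Given $z_1,\dots,z_{j-1}$, this is the norm of an affine function of $z_j$ with values in $L^2$ of the later variables. Its mean square is $F_{j-1}^2$. Hence $\mathbb EF_j^{-1/2}\le32\,\mathbb EF_{j-1}^{-1/2}$. Iterate and apply Markov's inequality. ∎

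**Lemma 11:** Let $A$ have $D$ orthonormal rows, and put $\Phi=A(z_1\otimes\dots\otimes z_j)$ and $v=A\nu^{\otimes j}$. Let $\Lambda\ge1$. On disjoint tuples from one draw, check $|\langle\Phi,\Phi'\rangle|\le\Lambda\sqrt D$ twice and $|\Phi|\le\Lambda\sqrt D$ eight times. The probability $a(\omega)$ of passing all checks satisfies:

1. $a\ge1-10\cdot9^j/\Lambda^2$ if $|\nu|\le1$.
2. $a|v|^2\le2^{20j}\Lambda\sqrt D$ and $a|v|^4\le a\|\Phi\|^4\le2^{40j}\Lambda^4D^2$ for every $\omega$.
3. Given $\lambda$, draws of $14j$ vectors and time $\mathrm{poly}(D,2^j,\Lambda,1/\lambda,1/\delta)$ evaluations of $\Phi$ yield a subspace $U$ with $\dim U\le\lceil2^{20j+1}\Lambda\sqrt D/\lambda\rceil$. With probability $1-\delta$, it satisfies $\mathbb E[a\langle u,v\rangle^2]\le\lambda|u|^2$ for all $u\perp U$.

*Proof:* If $|\nu|\le1$, then $\mathbb E[\Phi\Phi^\top\mid\omega]\preceq3^jI$. Both statistics then have mean square at most $9^jD$, and Markov's inequality gives (1).

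The statistic $\langle\Phi,\Phi'\rangle$ is multilinear in $2j$ vectors and has mean $|v|^2$. By Lemma 10, each of its two checks passes with probability at most $32^{2j}(\Lambda\sqrt D/|v|^2)^{1/2}$. Each of the other eight passes with probability at most $32^j(\Lambda\sqrt D/\|\Phi\|)^{1/2}$. Multiplying gives (2).

By (2), the matrix $H=\mathbb E[a\,vv^\top]$ has trace at most $2^{20j}\Lambda\sqrt D$. Using two further tuples, $1_{\rm pass}\Phi\Phi'^\top$ is an unbiased estimator of $H$. Its mean square is $\mathbb E[a\|\Phi\|^4]$, which (2) also bounds. Estimate $H$ within $\lambda/4$, and keep the stated number of top eigenvectors. The next eigenvalue of $H$ is at most $\lambda/2$, so Weyl's inequality gives (3). ∎

*Proof of Proposition 4:* We apply Lemma 11 repeatedly, with fresh training draws and total failure probability $0.01$. The final test runs all the resulting checks on the same vectors. Its passing probability $a$ is at most that of each application, so all bounds from (2) and (3) remain valid for it.

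Put $d_0=\lceil(2^{12}/\theta)^8\rceil$ and $t=\lceil9\log_2d_0\rceil$.

*Reducing the dimension.* Start with $\mathbb R^d$. While the current subspace has dimension $D>d_0$, apply Lemma 11 to it with $j=1$, $\Lambda=D^{1/8}$ and $\lambda=D^{-1/8}$, and pass to $U$. The new dimension is at most $2^{22}D^{3/4}\le D/2$.

The values of $\lambda$ therefore sum to at most $13d_0^{-1/8}\le13\theta/4096$. If $|\nu|\le1$, these checks fail with probability at most $90\cdot13\theta/4096<\theta/3$.

Let $\Pi$ project onto the final subspace. A vector $u$ with $\Pi u=0$ is an orthogonal sum of components discarded in the successive rounds. By the triangle and Cauchy–Schwarz inequalities,
$$\mathbb E[a\langle u,\nu\rangle^2]\le\tfrac\theta4|u|^2\qquad\text{whenever }\Pi u=0.\tag{4}$$
Add the checks of Lemma 11 on the final subspace, with $j=1$ and $\Lambda=d_0$. They fail with probability at most $\theta/3$ when $|\nu|\le1$, and they give
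$$a\,|\Pi\nu|^4\le2^{40}d_0^6.\tag{5}$$

*Building the chain.* Work now inside the final subspace. Construct $A_1,\dots,A_t$ as in Section 3.4.1, obtaining $U_j$ from Lemma 11 with $A=\tilde A_j$, $\Lambda=2^{3t}$ and $\lambda=2^{-4t}$.

The width stays at most $2^{60t}d_0$. Indeed, if it does at level $j-1$, then $\sqrt D\le2^{30t}d_0$, and the new width is at most $2^{57t+1}d_0$. When $|\nu|\le1$, these checks fail with probability at most $10t(9/64)^t\le\theta/3$. This proves the first claim.

Lemma 11(2) gives $a|A_t\nu^{\otimes t}|^2\le2^{53t}d_0\le2^{54t}$. Let $u$ be a unit vector of the final subspace. By (2),
$$\langle u,\nu\rangle^t=\langle A_tu^{\otimes t},A_t\nu^{\otimes t}\rangle+\sum_{j\le t}\langle E_ju^{\otimes j},\nu^{\otimes j}\rangle\,\langle u,\nu\rangle^{t-j}.$$
On the event $|\langle u,\nu\rangle|\ge K$, dividing by the left side gives
$$1\le K^{-t}|A_t\nu^{\otimes t}|+\sum_{j\le t}|\langle E_ju^{\otimes j},\nu^{\otimes j}\rangle|.$$
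Multiply by $a$ and take expectations. Lemma 11(3) bounds each term of the sum by $\sqrt\lambda$. Hence
$$\mathbb E\big[a\,1_{|\langle u,\nu\rangle|\ge K}\big]\le2^{-t}+t2^{-2t}\le2^{1-t}.$$
Together with (5) and the Cauchy–Schwarz inequality, this gives
$$\mathbb E\big[a\langle u,\nu\rangle^21_{|\langle u,\nu\rangle|\ge K}\big]\le(2^{41-t}d_0^6)^{1/2}\le\theta/4.\tag{6}$$

Finally, write any unit vector of $\mathbb R^d$ as $u=cu_1+u_2$. Here $u_1$ is a unit vector of the final subspace, $\Pi u_2=0$, and $|c|,|u_2|\le1$. Then
$$(\langle u,\nu\rangle^2-2K^2)_+\le2\langle u_1,\nu\rangle^21_{|\langle u_1,\nu\rangle|\ge K}+2\langle u_2,\nu\rangle^2.$$
The second claim follows from (4) and (6). ∎

## APPENDIX B
## PROOF OF THE LOCATION OF COMPACT CLUSTERS

We use the following result on robust mean estimation [20], [21]. There is an absolute constant $\eta_0\in(0,1/2)$ and a polynomial time algorithm with this property. Given $\sigma$ and $\mathrm{poly}(d)$ samples from $(1-\eta)\mathcal D+\eta\mathcal D'$, where $\eta\le\eta_0$ and $\mathrm{Cov}(\mathcal D)\preceq\sigma^2I$, it estimates the mean of $\mathcal D$ within $O(\sigma)$ with probability at least $2/3$.

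*Proof of Theorem 6:* Let a draw consist of two independent bags, so that $\omega=(P,P')$. Let $x$ and $x'$ be averages of $\lceil\rho^{-2}\rceil$ instances from them. Put
$$z=\frac{x-x'}{2\rho}+g,\qquad \nu=\frac{\mu-\mu'}{2\rho},$$
where $g$ is fresh Gaussian noise. Build the test of Proposition 4 with $\sqrt\theta=\eta_0\alpha^2/8$.

Draw $O(\alpha^{-1}\ln(1/\alpha))$ anchor bags. Pair each anchor with $\mathrm{poly}(d,1/\alpha)$ fresh bags. From each fresh bag that passes, take one unused block average. Apply robust mean estimation to these averages with $\sigma=5K\rho$, skipping anchors that have too few. The estimates are the centers.

Fix a dense point $\mu^*$, and let $S=\{P:|\mu-\mu^*|\le\rho\}$. Let $X$ be an anchor conditioned on $P\in S$. Let $q_X(P')$ be the passing probability given $X$ and $P'$, and put $\bar q=\mathbb E_Xq_X$.

Put $\nu^*=(\mu^*-\mu')/(2\rho)$. For $P\in S$ we have $|\nu-\nu^*|\le1/2$. Hence, for every unit $u$,
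$$\phi_u(P'):=(\langle u,\nu^*\rangle^2-5K^2)_+\le2(\langle u,\nu\rangle^2-2K^2)_+.$$
Proposition 4 now gives $\mathbb E[\bar q\,\phi_u]\le2\theta/\alpha$. The set $\Gamma=\{P':\bar q(P')\ge\sqrt\theta\}$ does not depend on the anchor, and
$$\mathbb E[1_\Gamma\,\phi_u]\le2\sqrt\theta/\alpha\qquad\text{for every unit }u.\tag{7}$$

Pairs in $S\times S$ have $|\nu|\le1$. So $\bar q\ge1-\theta$ on $S$, and $S\subseteq\Gamma$. By Markov's inequality, with probability at least $1/2$ the anchor satisfies both
$$\mathbb E_{P'}[q_X1_S]\ge(1-4\theta)\alpha\ge\alpha/2,\qquad \mathbb E_{P'}[q_X1_{\Gamma^c}]\le4\sqrt\theta.$$

For such an anchor, the bags outside $\Gamma$ form a fraction at most $8\sqrt\theta/\alpha\le\eta_0$ of the passing bags. Among passing bags in $\Gamma$, inequality (7) gives
$$\mathbb E\langle u,\nu^*\rangle^2\le5K^2+4\sqrt\theta/\alpha^2\le5K^2+1.$$
The unused block is independent of the test given $P'$. Its second moment about $\mu^*$ is therefore at most $4\rho^2(5K^2+1)+\rho^2\le\sigma^2$ in every direction. So its mean is within $\sigma$ of $\mu^*$ and its covariance is at most $\sigma^2I$. The robust estimate is within $O(\rho)$ of $\mu^*$.

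Each anchor thus succeeds for $\mu^*$ with probability $\Omega(\alpha)$, independently once the test is fixed. Take a maximal set of dense points with pairwise distances above $2\rho$. It has at most $1/\alpha$ members, and every dense point is within $2\rho$ of one of them. A union bound over this set completes the proof. ∎

## APPENDIX C
## PROOF OF THE EXTENSION TO UNBOUNDED DATA

*Proof of Theorem 7:* Theorem 6 gives distinct centers $c_1,\dots,c_k$, with $k=O(\alpha^{-1}\ln(1/\alpha))$. Almost every $\mu$ is within $D=C\rho\ge\rho$ of one of them. Let $t$ and $\eta$ be the order and accuracy required in the proof of Theorem 5 for radius $5D$. Both $t$ and $\ln(1/\eta)$ are $O(B^2\ln(1/\varepsilon))$.

Let $u_{ij}=(c_i-c_j)/|c_i-c_j|$. For each bag, estimate $\langle u_{ij},\mu\rangle$ by the median of $q$ block averages of size $\lceil16/\rho^2\rceil$. An estimate errs by $x$ or more with probability at most $(\rho/2x)^q$. Choose an odd $q\ge4t$ such that
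$$\lambda:=2^{-q}k/\varepsilon\le\min(\eta/4,\varepsilon).$$
This fits within the stated bag size.

Assign the bag to the first $i$ for which all estimates along the directions $u_{ij}$ are within $2D$ of $\langle u_{ij},c_i\rangle$. The nearest center $c_{i^*}$ qualifies except with probability $k2^{-q}\le\varepsilon$. Given $P$ and the assignment, the unused instances are still independent samples of $P$.

For cell $i$, put $\nu=(\mu-c_i)/(5D)$. If $|\nu|>1$, then $i\ne i^*$ and
$$\langle u_{ii^*},c_i-\mu\rangle\ge|c_i-\mu|-2D=5D|\nu|-2D.$$
Assignment to cell $i$ then requires an estimation error of at least $D|\nu|$. This has probability at most $(2|\nu|)^{-q}$. Every cell of probability at least $\varepsilon/k$ therefore satisfies
$$\mathbb E\big[\,|\nu|^{4t}1_{|\nu|>1}\ \big|\ \text{cell }i\,\big]\le\lambda.$$

Proposition 2 thus applies within such a cell, and we run it with accuracy $\eta/2$. Conditioning further on $|\nu|\le1$ changes each $T_j$, $j\le t$, by at most $2\lambda\le\eta/2$. So the sketch has accuracy $\eta$ for the conditioned law, which is supported on the unit ball. Proposition 3, the proof of Theorem 5 and Theorem 1 now give a surrogate and a list for that law, with $B$ replaced by $5D/\gamma=O(B)$.

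Estimate the cell probabilities within $\varepsilon/k$, and treat only cells with estimate at least $2\varepsilon/k$. Allow total failure probability $0.1$ for these estimates and constructions. Mix the cell surrogates in the estimated proportions.

Unassigned bags, untreated cells, the event $|\nu|>1$ and the estimated proportions together cost probability $O(\varepsilon)$. The prediction bound of Theorem 5(2) is affine in the error within a cell, so it averages to $O(B)(e+\varepsilon)$. Dividing $\varepsilon$ by a constant completes the proof. ∎
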